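# On the Value of Resampling in Tempered Sequential Monte Carlo in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much resampling can gain, in the worst case, in a tempered Sequential Monte Carlo (SMC) sampler with a deterministic schedule. The target and the invariant kernels are arbitrary, subject to the mean log-likelihood varying by $\mathcal O(d)$ over inverse temperatures in $[0,2]$. Suppose that a sampler of polynomial cost in the dimension $d$ estimates the final normalizing constant accurately and underestimates no intermediate one by more than a polynomial factor. We prove that the same sampler without resampling is then accurate with $\exp\{\mathcal O(\sqrt{d\log d})\}$ particles. If the resampling times are deterministic, $\mathcal O(\sqrt{d/\log d})$ of them suffice to keep the cost polynomial. For estimating the normalizing constant, both orders are attained by a Gibbs sampler on a Gaussian mixture, and there they cannot be lowered by any schedule with at most $e^{cd}$ steps. In the same example, $d$ equally spaced steps succeed, whereas a larger polynomial number of them fails under every resampling rule unless the number of particles is exponential.

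## 1 Introduction

Sequential Monte Carlo (SMC) samplers [10] carry $N$ weighted particles from a simple distribution to a target through $p$ bridging distributions. Each step reweights the particles, possibly resamples them, and moves them with a Markov kernel. If resampling is omitted, the particles are independent and the method is annealed importance sampling (AIS) [13, 18]. Resampling is therefore the only difference between the two algorithms, and the only operation in which particles communicate.

In high dimensions a single importance sampling step needs exponentially many particles, and Bickel, Li and Bengtsson [5] doubted that a feasible number of bridging steps could repair this. Beskos, Crisan and Jasra [3] studied i.i.d. targets with product kernels that mix uniformly in $d$. They proved that $p=d$ steps stabilize the weights, that $\mathcal O(1)$ resampling steps then occur, and that additional bridging steps drive the effective sample size (ESS) to $N$; see also [4]. In their setting resampling improves a constant.

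Later work gives sufficient conditions for efficiency beyond product targets, both for SMC [12, 15, 16, 17] and for AIS [1, 11, 19]. The closest comparison of the two is that of Syed et al. [21], which extends a calculation in [8]. They obtain a trade-off between particles, bridging steps and resampling steps in a model where the incremental weights are independent and the particles are in equilibrium. In that model, too, a longer schedule can replace resampling. We are not aware of a published sharp comparison that allows the kernels to mix slowly, as they do for multimodal targets.

### 1.1 Contribution of the Article

Let $D$ bound the variation of the mean log-likelihood over inverse temperatures in $[0,2]$; typically $D=\mathcal O(d)$. Call a sampler *stable* if, with probability at least $1-\varepsilon$, it estimates the final normalizing constant to relative error $\varepsilon$ and each intermediate estimate is at least $\eta$ times the true value. Put $\lambda=\log\{Np/(\varepsilon\eta)\}$. For deterministic schedules we prove the following.

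- If a sampler is stable under some resampling rule, then AIS with the same schedule and kernels has error $\mathcal O(\varepsilon)$ with $\exp\{\mathcal O(\lambda+\sqrt{D\lambda})\}$ particles (Theorem 3.1). No mixing or product structure is assumed. Hence, when $D=\mathcal O(d)$, a stable sampler cannot have subexponential cost where AIS has exponential cost.
- If the stable sampler resamples at deterministic times, one may keep only $m$ of them and use $\exp\{\mathcal O(\lambda+\sqrt{D\lambda}/(m+1))\}$ particles (Theorem 4.1). If it uses an ESS threshold $aN$ with $a<1$ fixed, it resamples $\mathcal O(\lambda+\sqrt{D\lambda})$ times with high probability (Theorem 4.2).
- For estimating normalizing constants, the exponent $\sqrt{D\lambda}/(m+1)$ is sharp up to a constant factor. The example is a Gibbs sampler on a Gaussian mixture, and the lower bound holds for *every* schedule with $p\le e^{cd}$ (Theorem 5.1). Thus bridging steps cannot in general replace resampling steps.
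- In that example, refining the uniform schedule turns an accurate sampler into an inaccurate one, whatever the resampling rule.

Several ingredients are known. The truncation of weights follows Chatterjee and Diaconis [7], and the role of the time-reversed process is explained by Jarzynski [14]. Convexity of the log-normalizing constant yields schedules of square-root length in [20]; here it is used to bound the weights of ancestral lines. For search on general trees, interaction between particles can give an exponential gain [2]. The square-root limit comes from tempering.

### 1.2 Structure of the Article

Section 2 gives the algorithm and our conditions. Section 3 removes resampling altogether, and Section 4 treats a limited number of resampling steps. Section 5 presents the example and the lower bounds. Section 6 discusses the conditions and some extensions. The longer proofs are in the Appendix.

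### 1.3 Notation

We write $\mu(f)=\int f\,d\mu$, $\|f\|_\infty=\sup|f|$ and $x_{0:n}=(x_0,\dots,x_n)$. The symbols $\mathbb P$ and $\mathbb E$ refer to the particle system. The letters $M$ and $c$ denote positive absolute constants, which need not be the same at each appearance.

## 2 Sequential Monte Carlo

Let $\Pi_0$ be a probability on a measurable space $E$, and let $G:E\to\mathbb R$ be measurable. The bridging distributions are
$$
\Pi_s(dx)=e^{sG(x)-\psi(s)}\,\Pi_0(dx),\qquad \psi(s)=\log\Pi_0(e^{sG}),
$$
and the target is $\Pi=\Pi_1$. A *schedule* is a deterministic sequence $0=\phi_0\le\phi_1\le\dots\le\phi_p=1$. For each $n$, let $K_n$ be a Markov kernel that leaves $\Pi_{\phi_n}$ invariant. Define
$$
g_n=\frac{d\Pi_{\phi_n}}{d\Pi_{\phi_{n-1}}},\qquad w_n(x_{0:n-1})=\prod_{l=1}^n g_l(x_{l-1}),\qquad w_0=1 .
$$
Each particle carries its ancestral path, which we call its *line*.

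---

**Figure 1: The SMC sampler.**

Draw $X_0^1,\dots,X_0^N$ independently from $\Pi_0$, and set $W^i=1/N$ and $z_0=1$. For $n=1,\dots,p$:

1. Multiply $W^i$ by $g_n(X^i_{n-1})$ and set $z_n=\sum_iW^i$.
2. Decide from the history whether to resample. If so, replace the lines by $N$ copies, line $i$ having conditional expected number of copies $NW^i/z_n$. Then reset every weight to $z_n/N$.
3. Extend the lines independently by $X_n^i\sim K_n(X^i_{n-1},\cdot)$.

---

The unknown function $\psi$ only rescales all weights by a common factor, so $z_n$ is the usual estimate of $e^{\psi(\phi_n)}$ divided by its true value. Step 2 allows any decision rule and any unbiased scheme. In [3] particles are moved before they are resampled. That order is recovered by repeating each temperature with the identity kernel.

### 2.1 Framework

Let $P$ be the law of the Markov chain with initial law $\Pi_0$ and kernels $K_1,\dots,K_p$. By invariance,
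$$
P\big(w_nf(X_{n-1})\big)=P\big(w_nf(X_n)\big)=\Pi_{\phi_n}(f).\tag{1}
$$
Thus $Q_n=w_nP$ is a probability on paths $x_{0:n}$, and we write $Q=Q_p$. The expected future weight
$$
h_n(x)=P\big(w_p/w_n\mid X_{n-1}=x\big)
$$
satisfies $\Pi_{\phi_n}(h_n)=1$.

Let $\Gamma$ be the measure giving mass $W^i$ to line $i$. After each of the three operations of step $n$, for every non-negative function $F$ of the current line,
$$
\mathbb E\,[\Gamma(F)]=P(w_nF).\tag{2}
$$
This follows by induction, since resampling preserves the conditional mean of $\Gamma$. We write $\Gamma_n$ for $\Gamma$ at the end of step $n$. For $f:E\to\mathbb R$ we set $\Gamma_p(f)=\sum_iW^if(X_p^i)$, so that $\Gamma_p(1)=z_p$.

### 2.2 Conditions

**(A1)** *Size of the problem.* We have $\Pi_0(|G|(1+e^{2G}))<\infty$, and $\Pi_2(G)-\Pi_0(G)\le D$ for some $D>0$.

**(A2)** *Stability.* For some $N$, some resampling rule and some $\varepsilon,\eta\in(0,1)$,
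$$
\mathbb P\Big[\,|z_p-1|\le\varepsilon,\ \min_{n\le p}z_n\ge\eta\,\Big]\ge1-\varepsilon .
$$

Under these conditions we set
$$
\lambda=\log\frac{Np}{\varepsilon\eta},\qquad B=\sqrt{8D\lambda}+2\lambda .
$$

By (A1), $\psi$ is convex on $[0,2]$ with $\psi'(s)=\Pi_s(G)$. One can take $D=\mathcal O(d)$ for i.i.d. targets whose one-dimensional factor satisfies (A1), and for any model in which $G$ has oscillation $\mathcal O(d)$. More generally, one can take $D=\sup G-\Pi_0(G)$. For a log-concave density $\Pi$ on $\mathbb R^d$ and $\Pi_0\propto\Pi^{\beta}$ with $0<\beta<1$, the entropy bound $\sup\log\Pi_0-\Pi_0(\log\Pi_0)\le d$ of [6] then gives $D=d(1-\beta)/\beta$.

Condition (A2) says only that the sampler works, without specifying why. The constant $\eta$ enters through its logarithm, so the intermediate estimates may be crude. Section 6.1 shows that they cannot be ignored.

## 3 The Algorithm Without Resampling

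### 3.1 Strategy of the Proof

By (2), a particle of appreciable weight rarely visits a set of $\Pi_s$-probability $e^{-\lambda}$. Its value of $G$ is therefore at most $\psi'(s+t)+\lambda/t$, for a parameter $t$ of our choice. Integrating the excess over $\psi'(s)$ gives a quantity of order $tD+\lambda/t$, which bounds the total log-weight of every line. An accurate sampler represents almost all of $Q$, so the same bound holds for most paths under $Q$. That is what importance sampling from $P$ requires.

### 3.2 Weights of Ancestral Lines

If resampling occurs at steps $t_1<\dots<t_r$, the *epochs* are the intervals $(0,t_1],(t_1,t_2],\dots,(t_r,p]$. The *gain* of a particle over an epoch $(n',n'']$ is $\log(w_{n''}/w_{n'})$, evaluated on its line before any resampling at step $n''$.

**Proposition 3.1.** *Assume (A1–2). There are deterministic numbers $b_n\ge0$ with $\sum_{n=1}^pb_n\le B$, and a subset $\Omega$ of the event in (A2) with $\mathbb P[\Omega]\ge1-4\varepsilon$, on which:*

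*(i) the gain of every particle over every epoch $(n',n'']$ is at most $\min\{\lambda,\sum_{n'<n\le n''}b_n\}$;*

*(ii) every particle produced by resampling at a step $n$ satisfies $h_n(X^i_{n-1})\le e^\lambda$.*

The proof is in Appendix B. If a deterministic set of paths $\mathcal G$ contains all the final lines whenever $\Omega$ occurs, then (2) gives
$$
Q(\mathcal G)=\mathbb E[\Gamma_p(\mathbb I_{\mathcal G})]\ge\mathbb E[z_p\mathbb I_\Omega]\ge1-5\varepsilon.\tag{3}
$$

### 3.3 Monte Carlo Error

**Theorem 3.1.** *Assume (A1–2). Let $\Gamma_p'$ be the output of the sampler with the same schedule and kernels, $N'$ particles and no resampling. For every bounded measurable $f$,*
$$
\mathbb E\,|\Gamma'_p(f)-\Pi(f)|\le\|f\|_\infty\Big(10\varepsilon+\sqrt{e^B/N'}\Big).
$$

*Proof.* Let $\mathcal G=\{w_p\le e^B\}$. On $\Omega$, summing Proposition 3.1(i) over epochs shows that every final line lies in $\mathcal G$. Hence $Q(\mathcal G^c)\le5\varepsilon$ by (3).

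Split $f(x_p)$ according to $\mathcal G$. By (2), the part on $\mathcal G^c$ contributes at most $2\|f\|_\infty Q(\mathcal G^c)$ to the error. The estimate of the part on $\mathcal G$ is an unbiased average of $N'$ independent variables. Each has second moment at most $\|f\|_\infty^2P(w_p^2\mathbb I_{\mathcal G})\le\|f\|_\infty^2e^B$. $\square$

**Remark 3.1.** Taking $f=1$ covers the normalizing constant. The self-normalized estimate satisfies twice the stated bound, because
$$
\Big|\frac{\Gamma_p'(f)}{\Gamma'_p(1)}-\Gamma'_p(f)\Big|\le\|f\|_\infty\,|\Gamma_p'(1)-1| .
$$

**Remark 3.2.** If $D=\mathcal O(d)$ and $\lambda=o(d)$, then $B=o(d)$. An exponential lower bound on the number of particles that AIS needs for error $11\varepsilon$ therefore forces $Np/(\varepsilon\eta)$ to be exponential for every stable sampler with that schedule and those kernels.

## 4 Incorporating Resampling

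### 4.1 Deterministic Resampling Times

Retaining $m$ suitably chosen resampling steps divides the exponent $B$ by $m+1$.

**Theorem 4.1.** *Assume (A1–2), with the resampling times in (A2) deterministic. For every integer $m\ge0$ there is a subset of at most $m$ of these times with the following property. Let $\Gamma_p'$ be the output of the sampler with the same schedule and kernels, $N'$ particles, and multinomial resampling at the retained times only. For every bounded measurable $f$,*
$$
\mathbb E\,|\Gamma'_p(f)-\Pi(f)|\le\|f\|_\infty\bigg(10\varepsilon+(m+1)\sqrt{\frac{e^{B/(m+1)+2\lambda}}{N'}}\bigg).
$$

The proof is in Appendix C. We may suppose that $m\le p$, so error $11\varepsilon\|f\|_\infty$ is reached with
$$
\log N'=\mathcal O\Big(\lambda+\frac{\sqrt{D\lambda}}{m+1}\Big).\tag{4}
$$

### 4.2 Practical Resampling Times

In applications one often resamples exactly when $\mathrm{ESS}=z_n^2/\sum_i(W^i)^2$ falls below $aN$, for some $a\in(0,1)$.

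**Theorem 4.2.** *Assume (A1), and that (A2) holds for this rule. With probability at least $1-4\varepsilon$, the number of resampling steps is at most $(B+\lambda)/\log(1/a)$.*

*Proof.* Suppose that the epoch $(n',n'']$ ends with resampling. Then $\max_iW^i\ge z_{n''}/\mathrm{ESS}>z_{n''}/(aN)$. All weights equalled $z_{n'}/N$ at the start of the epoch, so some particle has gain at least $\log(1/a)+\log(z_{n''}/z_{n'})$. On $\Omega$, summing over the $r$ epochs that end with resampling gives $r\log(1/a)+\log\eta\le B$. Finally, $\log(1/\eta)\le\lambda$. $\square$

## 5 Example on Gaussian Mixtures

Theorems 3.1 and 4.1 leave the schedule unchanged, and one might hope to do better by lengthening it. We now rule this out.

### 5.1 The Model

A *factor* has finitely many labels $y$, finitely many components $i$, and $r$ real co-ordinates. Each component is owned either by one label (it is then *private*) or by two (it is then *shared*). The initial law and log-likelihood of the factor are
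$$
\Pi_0(y,i,dx)\propto\mathbb I\{y\text{ owns }i\}\;a_i\,\mathcal N(\mu_i,\sigma_i^2)^{\otimes r}(dx),\qquad G=x_1+\dots+x_r .
$$
Our model is a product of factors with $d$ real co-ordinates in total, and $G$ is the sum of all these co-ordinates.

The kernel at inverse temperature $s$ is the two-block Gibbs sampler for $\Pi_s$ with a symmetric scan. In each factor it draws $(i,x)$ given $y$, then $y$ given $(i,x)$, and then $(i,x)$ given $y$ again. This kernel is reversible.

Fix $L$ with $\log d\le L\le cd$, and set
$$
J=4000,\qquad d_0=\lfloor d/(J+1)\rfloor,\qquad\Lambda=\sqrt{d_0},\qquad R=\lceil8\sqrt L\,\rceil,\qquad u=\Lambda s .
$$
We take $c$ small enough that $L\le10^{-6}d_0$, which gives $R\le\Lambda/100$. Up to a multiplier common to the factor, the weight of component $i$ under $\Pi_s$ is its *mass*
$$
a_i\exp\Big\{\frac{r\mu_i}{\Lambda}\,u-\frac{r(1-\sigma_i^2)}{2\Lambda^2}\,u^2\Big\}.\tag{5}
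$$
We specify components through their masses.

The *cells* are the intervals $C_l=(lR,(l+1)R]$, for the integers $l$ with $\Lambda/2\le lR\le\Lambda-3R$. Their number $k$ satisfies $\Lambda/(3R)\le k\le\Lambda/(2R)$.

**Switches.** For each cell $C_l$ there is one factor with $r=\lfloor d_0/k\rfloor$ and two labels, $-$ and $+$. It has three components:

- one private to $-$, of mass $1$;
- one shared, of mass $\kappa=e^{-4R^2}$;
- one private to $+$, of mass $\beta_l(u)=\exp\{8R(u-(l+\tfrac12)R)\}$.

**Stars.** There are $J$ identical factors with $r=d_0$. Each has a central label $0$, with a private component of mass $1$. Its other labels are the integer pairs $(j,q)$ with $\Lambda/8\le j\le q-R$ and $q\le\Lambda$. Put
$$
\rho=\frac1{20\Lambda},\qquad\omega_j(u)=e^{-(u-j)^2/4},\qquad\alpha_q(u)=e^{-(u-q)^2/8}.
$$
Label $(j,q)$ has a private component of mass $\rho\,\omega_j(u)$, and shares with label $0$ a component of mass $\rho\,\omega_j(u)\alpha_q(u)$.

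Any remaining co-ordinates form a factor with one label and one standard normal component.

Comparison with (5) shows that all these masses are obtained with $\mu_i\in[0,8]$ and $\sigma_i^2\in\{\frac14,\frac12,1\}$. Under $\Pi_s$, a co-ordinate has mean $\mu_i+s\sigma_i^2$ given its component. Hence (A1) holds with $D=10d$.

### 5.2 Main Result and Interpretation

**Theorem 5.1.** *There are absolute constants $c,M>0$ such that, for $d\ge M$ and $\log d\le L\le cd$, the model above has the following properties.*

*(i) With $\phi_n=n/d$, multinomial resampling at every step and $N=\lceil e^{ML}\rceil$, condition (A2) holds with $\varepsilon=e^{-L}$ and $\eta=1/M$.*

*(ii) For every schedule with $p\le e^{cd}$, every resampling rule, and all $N\ge1$ and $m\ge0$,*
$$
\mathbb P\big[\,z_p\ge\tfrac12\text{ and at most }m\text{ resampling steps occur}\,\big]\le\tfrac1{50}+N^{m+1}e^{-c\sqrt{dL}}.
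$$

*(iii) If $\phi_n=n/p$ and $e^{ML}\le p\le e^{cd}$, then for every resampling rule and every $N$,*
$$
\mathbb P\big[\,z_p\ge\tfrac12\,\big]\le\tfrac1{50}+Ne^{-cd}.
$$

The proof is in Appendix D. The switches penalize fast schedules: unless the schedule lingers in $C_l$, a single path is unlikely to reach $+$ in time, and selection must make up the difference.

The stars penalize slow schedules. A path from $Q$ is the chain run backwards from the target. If it moves slowly, it can enter a label $(j,q)$, whose exit probability then decreases rapidly. The path is still there at $s=0$, where such labels are exponentially unlikely, so no particle ever starts on it.

In (i), $\lambda$ is of order $L$. By (ii), success with probability $\frac12$ requires $(m+1)\log N\ge c\sqrt{dL}-1$. This matches (4) up to a constant factor whenever $m+1\le\sqrt{d/L}$. Taking $L=\log d$ gives the following.

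**Corollary 5.1.** *Consider problems satisfying (A1–2) with $D=\mathcal O(d)$ and with $N$, $p$, $1/\varepsilon$ and $1/\eta$ polynomially bounded in $d$.*

*(a) Without resampling, $\exp\{\mathcal O(\sqrt{d\log d})\}$ particles give $\mathbb E|z_p-1|\le11\varepsilon$.*

*(b) If the times in (A2) are deterministic, the same error is reached with polynomially many particles and $\mathcal O(\sqrt{d/\log d})$ resampling steps.*

*There are such problems, with Gibbs kernels, for which neither order can be lowered by any schedule with $p\le e^{cd}$, even if one only requires $\mathbb P[z_p\ge\frac12]\ge\frac12$.*

*Proof.* Parts (a) and (b) follow from Theorems 3.1 and 4.1 with $\lambda=\mathcal O(\log d)$. The last assertion follows from Theorem 5.1(i)–(ii). $\square$

## 6 Discussion and Extensions

### 6.1 On the Intermediate Estimates

Accuracy of $z_p$ alone does not imply the conclusion of Theorem 3.1. To see this, let $E$ be the union of blocks $E_0,\dots,E_{d+1}$. The first and last are single points, with $G=-10d$ and $G=10d$ respectively. Every other block has two points, with $G=0$ and $G=-d$. Thus $D\le20d$.

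Take $\phi_n=(d+n-1)/(3d)$ for $1\le n\le d+1$, and $\phi_{d+2}=1$. Choose $\Pi_0$ recursively so that, for $1\le n\le d+1$, the law $\Pi_{\phi_n}$ gives equal mass to $E_{n-1}$ and $E_n$ and is uniform within $E_n$. Let $K_n$ exchange these two blocks, drawing from the conditional law on the block it enters, and fix all other points. Let $K_{d+2}$ be the identity.

Each middle point has mass at most $e^{-8d/3}\Pi_0(E_0)$ under $\Pi_0$, and at most $e^{-3d}\Pi_1(E_{d+1})$ under $\Pi_1$. The opposite endpoints obey the same bounds. Hence $\Pi_0(E_0)$ and $\Pi_1(E_{d+1})$ exceed $1-e^{-d}$ for large $d$.

The weight of a path from $E_0$ is a constant times a product of $d$ independent variables, uniform on $\{1,e^{-1/3}\}$. Under $Q$ these variables remain independent but are biased towards $1$. By Hoeffding's inequality and Lemma A.2, AIS needs exponentially many particles. Now resample at every step. Given that all particles start in $E_0$, $z_p$ has mean $1+o(1)$ and is a constant times a product of $d$ independent averages, each of relative variance at most $1/N$. So $z_p\to1$ in probability with $N=d^2$.

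### 6.2 Losses from Resampling

There is no converse to Theorem 3.1, because resampling can discard a mode that is temporarily light. This obstruction is familiar from tempering methods [22].

For example, let $\Pi_0$ be the product of the uniform law on $\{0,1\}$ and $\mathcal N(0,1)^{\otimes d}$, with $d$ even. Let $G(y,x)=y(\sum_lx_l-d/2)$ and $\phi_n=n/d$, and let $K_n$ redraw $x$ given $y$. Then $w_p=1$ if $y=0$, and $\log w_p\sim\mathcal N(-\frac12,1)$ if $y=1$. The AIS weights therefore have bounded variance.

Now resample once, at $n=d/2$, where $\Pi_{1/2}(y=1)\le e^{-d/8}$. If some particle has $y=0$, then $z_n\ge1/N$. By (2), all particles with $y=1$ are then lost, except on an event of total probability at most $2^{-N}+N^2e^{-d/8}$. Yet $\Pi(y=1)=\frac12$.

### 6.3 Beyond Tempering

Tempering is used in Sections 3 and 4 only to bound $\sum_nb_n$. For any sequence of equivalent bridging distributions, let $b_n$ be the smaller of $\lambda$ and the least $b\ge0$ such that $\{\log g_n>b\}$ has probability at most $e^{-\lambda}$ under the $n$th distribution. The same proofs give the results of those sections with $B=\sum_nb_n$.

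Our results do not cover temperatures chosen adaptively within the run. The lower bounds concern the normalizing constant and a specially constructed Gibbs sampler, and their constants are far from optimal. We leave open whether they hold for every schedule with random-walk Metropolis kernels.

## A Technical Results

The first lemma is an $\mathbb L_1$ form of the usual martingale decomposition of the particle error [9]. Its proof does not use $\phi_p=1$, so it also applies to a sampler stopped early.

**Lemma A.1.** *Suppose that multinomial resampling is performed at the deterministic steps $n_1<\dots<n_m$, and put $n_0=0$ and $n_{m+1}=p$. For a bounded function $F$ of $x_{0:p}$, define*
$$
U_j=P(w_pF\mid X_{0:n_j-1})\quad(1\le j\le m),\qquad U_{m+1}=w_pF,\qquad\xi_j=U_j/w_{n_{j-1}}.
$$
*Then*
$$
\mathbb E\,|\Gamma_p(F)-Q(F)|\le\frac1{\sqrt N}\sum_{j=1}^{m+1}P(w_{n_{j-1}}\xi_j^2)^{1/2}.
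$$

*Proof.* For $j\le m$, let $\Gamma^j$ and $\mathcal F_j$ be the weighted measure and the history just before the $j$th resampling. For $j=m+1$, use the end of the run. Put $V_j=\Gamma^j(U_j/w_{n_j})$ and $V_0=Q(F)$, so that $V_{m+1}=\Gamma_p(F)$.

Let $j\ge2$. Given $\mathcal F_{j-1}$, the lines of $\Gamma^j$ are i.i.d.: each is drawn from $\Gamma^{j-1}/z_{n_{j-1}}$ and extended under $P$. Moreover,
$$
V_j=\frac{z_{n_{j-1}}}N\sum_{i=1}^N\xi_j(\text{line }i).
$$
The conditional mean of $V_j$ is therefore $V_{j-1}$, and its conditional variance is at most
$$
\frac{z_{n_{j-1}}}N\,\Gamma^{j-1}\big(P(\xi_j^2\mid X_{0:n_{j-1}-1})\big).
$$
Take square roots and expectations. The Cauchy–Schwarz inequality, (2) and $\mathbb E[z_n]=1$ give
$$
\mathbb E|V_j-V_{j-1}|\le N^{-1/2}P(w_{n_{j-1}}\xi_j^2)^{1/2}.
$$
For $j=1$ the lines are i.i.d. under $P$, and the same bound holds. Sum over $j$. $\square$

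**Lemma A.2.** *For every resampling rule and every measurable set of paths $A$,*
$$
\mathbb P\big[z_p\ge\tfrac12\text{ and at most }m\text{ resampling steps occur}\big]\le2Q(A^c)+N^{m+1}P(A).
$$
*If $A$ depends only on $x_0$, then $\mathbb P[z_p\ge\frac12]\le2Q(A^c)+NP(A)$.*

*Proof.* If no final line lies in $A$, then $z_p=\Gamma_p(\mathbb I_{A^c})$. By (2), the latter is at least $\frac12$ with probability at most $2Q(A^c)$.

Resampling replaces the weight $W\le z_n$ of a parent by $z_n/N\ge W/N$. After at most $m$ resampling steps, a final line thus has weight at least $N^{-(m+1)}w_p$. If one of them lies in $A$, then $\Gamma_p(\mathbb I_A/w_p)\ge N^{-(m+1)}$. This variable has mean $P(A)$, so Markov's inequality proves the first claim. For the second, use a union bound over the initial particles instead. $\square$

## B Proofs for Section 3

*Proof of Proposition 3.1.* Put $\theta=\eta/N$, so that $\theta e^\lambda=p/\varepsilon$. Let $t=\min\{\frac12,\sqrt{\lambda/(2D)}\}$ and
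$$
b_n=\int_{\phi_{n-1}}^{\phi_n}\Big\{\psi'(s+2t)-\psi'(s)+\frac\lambda t\Big\}\,ds .
$$
By convexity $b_n\ge0$, and
$$
\sum_{n=1}^pb_n=\int_1^{1+2t}\psi'(s)\,ds-\int_0^{2t}\psi'(s)\,ds+\frac\lambda t\le2tD+\frac\lambda t\le B .
$$
Let $v_n=\psi'(\phi_n+t)+\lambda/t$. The exponential Markov inequality and convexity give
$$
\Pi_{\phi_n}(G>v_n)\le\exp\{\psi(\phi_n+t)-\psi(\phi_n)-tv_n\}\le e^{-\lambda}.
$$
Also $\Pi_{\phi_n}(h_n>e^\lambda)\le e^{-\lambda}$. For each $n$, consider three events:

1. after reweighting, some particle has $W^i\ge\theta$ and $G(X^i_{n-1})>v_n$;
2. $z_n>\theta e^\lambda$;
3. after operation 2 of Figure 1, some particle has $W^i\ge\theta$ and $h_n(X^i_{n-1})>e^\lambda$.

By (1), (2) and Markov's inequality, each has probability at most $e^{-\lambda}/\theta=\varepsilon/p$. Let $\Omega$ be the event in (A2) with these $3p$ events removed. Then $\mathbb P[\Omega]\ge1-4\varepsilon$. On $\Omega$, resampling produces weights $z_n/N\ge\theta$, which proves (ii).

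For (i), work on $\Omega$ and follow one particle through an epoch $(n',n'']$. Let $W_{n'}=z_{n'}/N\ge\theta$ be its initial weight, and let $W_n$ be its weight after reweighting at step $n$. Put $\ell_n=\log\max\{W_n,\theta\}$. The gain is at most $\ell_{n''}-\ell_{n'}$. All the $\ell_n$ lie in $[\log\theta,\log\theta+\lambda]$, so the gain is at most $\lambda$.

It remains to show that $\ell_n-\ell_{n-1}\le b_n$. If $W_n<\theta$, the increment is non-positive. If $\phi_n-\phi_{n-1}>t$, it is at most $\lambda\le b_n$. In the remaining case $G(X_{n-1})\le v_n$, and so
$$
\ell_n-\ell_{n-1}\le\log g_n(X_{n-1})\le\int_{\phi_{n-1}}^{\phi_n}\{v_n-\psi'(s)\}\,ds\le b_n .
$$
The last inequality holds because $\phi_n+t\le s+2t$ on the range of integration. $\square$

## C Proofs for Section 4

*Proof of Theorem 4.1.* Put $S(n)=\sum_{l\le n}b_l\in[0,B]$. For each $j=1,\dots,m$, retain the first original resampling time at which $S\ge jB/(m+1)$, if there is one.

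Every new epoch $(n',n'']$ is a union of original epochs. Let $n^*$ be the start of the last of these. No level $jB/(m+1)$ with $1\le j\le m$ lies in $(S(n'),S(n^*)]$, since otherwise a time in $(n',n^*]$ would have been retained. Hence $S(n^*)-S(n')\le B/(m+1)$.

Apply Proposition 3.1(i), using the bound $\lambda$ on the last original epoch and the sums of the $b_n$ on the others. Together with part (ii), this shows that on $\Omega$ every final line of the original sampler satisfies
$$
\frac{w_{n''}}{w_{n'}}\le e^{B/(m+1)+\lambda}\ \text{ for each new epoch},\qquad h_n(x_{n-1})\le e^\lambda\ \text{ for each retained time }n .
$$
Let $\mathcal G$ be the set of paths with these properties. By (3), $Q(\mathcal G^c)\le5\varepsilon$. As in Theorem 3.1, the part of $f(x_p)$ on $\mathcal G^c$ contributes at most $10\varepsilon\|f\|_\infty$ to the error of the new sampler.

Apply Lemma A.1 to the new sampler with $F=f(x_p)\mathbb I_{\mathcal G}$. The constraints on $w_{n_j}/w_{n_{j-1}}$ and on $h_{n_j}$ depend only on $X_{0:n_j-1}$. Dropping all other constraints gives $|\xi_j|\le\|f\|_\infty e^{B/(m+1)+2\lambda}$. Also $P(w_{n_{j-1}}|\xi_j|)=P(|U_j|)\le\|f\|_\infty$. Therefore
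$$
P(w_{n_{j-1}}\xi_j^2)\le\|f\|_\infty^2\,e^{B/(m+1)+2\lambda}.
$$
There are at most $m+1$ such terms. $\square$

## D Proofs for Section 5

Throughout, $d$ is large and $u_n=\Lambda\phi_n$.

### D.1 The Label Chains

In a given factor, let $m_y(u)$ be the total mass owned by label $y$. The label has marginal law $\pi_u(y)\propto m_y(u)$. The Gibbs kernel depends on the current state only through its label. It moves from $y$ to $y'\ne y$ with probability
$$
\frac{\text{mass shared by }y\text{ and }y'}{2\,m_y(u)}.\tag{6}
$$
By reversibility,
$$
Q_n(dx_{0:n})=\Pi_{\phi_n}(dx_n)\,K_n(x_n,dx_{n-1})\cdots K_1(x_1,dx_0).
$$
Thus under $P$ the labels $Y_0,Y_1,\dots$ start from $\pi_0$ and follow (6) at $u_1,u_2,\dots$. Under $Q_n$ the labels $Y_n,Y_{n-1},\dots$ start from $\pi_{u_n}$ and follow (6) at $u_n,u_{n-1},\dots$. Distinct factors are independent under both laws.

For the switch of cell $C_l$,
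$$
\pi_u(+)=\frac{\kappa+\beta_l(u)}{1+2\kappa+\beta_l(u)}
$$
is increasing in $u$. The values of $\beta_l$ at $(l-\frac12)R$, $lR$ and $(l+1)R$ are $\kappa^2$, $\kappa$ and $1/\kappa$. Hence
$$
\pi_u(+)\ge\frac\kappa{1+2\kappa},\qquad\pi_{(l-\frac12)R}(+)\le\kappa,\qquad\pi_{lR}(+)\le2\kappa,\qquad\pi_{(l+1)R}(-)\le2\kappa.\tag{7}
$$
A step of this two-state chain either keeps the label or redraws it from $\pi_u$. The probability of a redraw is the sum of the two transition probabilities in (6), and it is at least $\frac14$ when $u\le lR$. The probability of moving from $-$ to $+$ is always at most $\kappa/2$.

For a star, call the labels $(j,q)$ with a given $q$ *group $q$*, and put $\bar m_q(u)=\sum_jm_{(j,q)}(u)$. Since $\sum_j\omega_j(u)\le1+2\sqrt\pi<5$ and there are at most $\Lambda$ groups,
$$
\bar m_q(u)\le10\rho=\frac1{2\Lambda},\qquad1\le m_0(u)\le\frac54,\qquad\pi_u(0)\ge\frac23.\tag{8}
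$$
Every label of group $q$ moves to $0$ with the same probability
$$
e_q(u)=\frac{\alpha_q(u)}{2(1+\alpha_q(u))}\in\Big[\frac{\alpha_q(u)}4,\frac{\alpha_q(u)}2\Big].
$$
Label $0$ moves into group $q$ with probability $e_q(u)\bar m_q(u)/m_0(u)$.

### D.2 The Lower Bounds

Call a cell *slow* if $u_n$ lies in it for at least $e^{2R^2}$ indices $n$, and *fast* otherwise.

**Lemma D.1.** *If at least $k/2$ cells are fast, there is a set of paths $A$ with $P(A)\le e^{-2\sqrt{d_0L}}$ and $Q(A^c)\le1/100$.*

*Proof.* Consider the switch of a fast cell $C_l$, and let $n(l)$ be the last index with $u_n\le(l+1)R$.

Under $P$, the label is $+$ with probability at most $2\kappa$ as long as $u_n\le lR$, by (7) and the redraw description. Each step in $C_l$ adds at most $\kappa/2$ to this probability. Hence
$$
P(Y_{n(l)}=+)\le2\kappa+\tfrac12\kappa e^{2R^2}\le e^{-2R^2}.
$$
Under $Q$, the law of $Y_{n(l)}$ is a mixture of laws $\pi_u$ with $u>(l+1)R$. So $Q(Y_{n(l)}=-)\le2\kappa$.

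Let $A$ be the event that, for every fast cell $C_l$, its switch has label $+$ at time $n(l)$. Then $Q(A^c)\le2k\kappa\le1/100$. By independence,
$$
P(A)\le e^{-kR^2}\le e^{-\Lambda R/3}\le e^{-2\sqrt{d_0L}}.\qquad\square
$$

**Lemma D.2.** *Suppose that at least $k/2$ cells are slow and that $p\le e^{d_0/200}$. Let $A$ be the event that some star has a non-zero label at time $0$. Then $P(A)\le e^{-d_0/300}$ and $Q(A^c)\le1/100$.*

*Proof.* A star has at most $\Lambda^2$ non-zero labels, all with $j\ge\Lambda/8$. Thus
$$
P(A)\le J\Lambda^2\cdot2\rho\,e^{-\Lambda^2/256}\le e^{-d_0/300}.
$$

Now fix a star, and let $\nu_n(q)$ be the $Q$-probability that $Y_n$ is in group $q$. The backward dynamics give
$$
\nu_{n-1}(q)=\big(1-e_q(u_n)\big)\nu_n(q)+e_q(u_n)\,Q(Y_n=0)\,\frac{\bar m_q(u_n)}{m_0(u_n)}.\tag{9}
$$
By (8), $\nu_p(q)\le1/(2\Lambda)$, and (9) preserves this bound. Summing over the groups gives $Q(Y_n=0)\ge\frac12$ for every $n$.

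Consider independent trials $n=1,\dots,p$ with success probabilities $e_q(u_n)$. Let $\tau_q$ be the first success, with $\tau_q=\infty$ if there is none. Iterating (9) and using $m_0\le5/4$ yields
$$
\nu_0(q)\ge\frac25\sum_{n=1}^p\Pr[\tau_q=n]\;\bar m_q(u_n).\tag{10}
$$
If $\Lambda/4\le u\le q-R$, then $(\lfloor u\rfloor,q)$ is a label, so $\bar m_q(u)\ge\rho e^{-1/4}\ge\frac34\rho$.

Let $C_l$ be slow, and let $q$ be one of the $R$ integers in $((l+2)R,(l+3)R]$. For $u\in C_l$ we have $R<q-u<3R$, and hence $e_q(u)\ge\frac14e^{-9R^2/8}$. The probability that no trial in $C_l$ succeeds is therefore at most $\exp\{-\frac14e^{7R^2/8}\}\le\frac14$. Since $q>\Lambda/2$, the probability of a success with $u_n<\Lambda/4$ is at most $pe^{-\Lambda^2/128}\le\frac14$.

With probability at least $\frac12$, then, $\tau_q$ is finite and $u_{\tau_q}\in[\Lambda/4,q-R]$. By (10),
$$
\nu_0(q)\ge\tfrac25\cdot\tfrac12\cdot\tfrac34\,\rho=\tfrac3{20}\,\rho .
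$$
Different slow cells give different values of $q$, so this holds for at least $kR/2\ge\Lambda/6$ groups. Hence $Q(Y_0\ne0)\ge1/800$. The stars are independent, so
$$
Q(A^c)\le(1-1/800)^{4000}\le e^{-5}<1/100.\qquad\square
$$

*Proof of Theorem 5.1(ii)–(iii).* For $c$ small, every schedule with $p\le e^{cd}$ satisfies the hypotheses of Lemma D.1 or of Lemma D.2. Since $L\le10^{-6}d_0$, both give a set $A$ with $P(A)\le e^{-2\sqrt{d_0L}}$ and $Q(A^c)\le1/100$. Lemma A.2 now proves (ii).

For the uniform schedule, every cell contains at least $pR/\Lambda-1$ steps. We have $R^2\le81L$ and $\Lambda\le e^L$, so all cells are slow when $p\ge e^{ML}$ with $M$ large. The event in Lemma D.2 depends only on the initial state, so the second part of Lemma A.2 proves (iii). $\square$

### D.3 Verifying Stability

*Proof of Theorem 5.1(i).* Here $p=d$ and $u_n=n\Lambda/d$. Let $F_n$ be the indicator that all stars have label $0$ at all times $0,\dots,n$.

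*Step 1: the mass of $F_n$.* For every $u$,
$$
\omega_j(u)\alpha_q(u)\le e^{-(q-j)^2/12}\le e^{-5L}.
$$
A star therefore leaves $0$ in one step with probability at most $\Lambda e^{-5L}$. At $u=\Lambda$, all non-zero labels have $j\le\Lambda-R$, so $1-\pi_\Lambda(0)\le\Lambda e^{-16L}$. Using $d\Lambda\le e^{3L/2}$ and (8), we obtain
$$
Q(F_d)\ge1-e^{-3L},\qquad Q_n(F_n)\ge(2/3)^J(1-e^{-3L})\ge2\eta_0,\tag{11}
$$
where $\eta_0=(2/3)^J/4$.

*Step 2: future weights.* Fix $1\le a\le n\le d$ and put $h_{a,n}(x)=P(w_n/w_a\mid X_{a-1}=x)$. By (1), this is the density of the $Q_n$-law of $X_{a-1}$ with respect to $\Pi_{\phi_a}$. It depends only on the labels, and it is the product over the factors of
$$
\frac{Q_n(Y_{a-1}=y)}{\pi_{u_a}(y)}.\tag{12}
$$
For a star with $y=0$, (12) is at most $3/2$.

For the switch of $C_l$, the law of $Y_{a-1}$ is a mixture of laws $\pi_u$ with $u\ge u_a$. So (12) is at most $1$ for $y=-$. For $y=+$ there are three cases.

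- If $u_a\ge(l+1)R$, then (12) is at most $1/(1-2\kappa)\le1+3\kappa$, by (7).
- If $(l-1)R\le u_a<(l+1)R$, then (12) is at most $2/\kappa$. This concerns at most two switches.
- Suppose that $u_a<(l-1)R$. If $u_n\le(l-\frac12)R$, the numerator of (12) is at most $\kappa$. Otherwise the backward chain makes at least $R\Lambda/2\ge50R^2$ steps in $((l-1)R,(l-\frac12)R]$, each of which is a redraw with probability at least $\frac14$. The numerator is then at most $\kappa+(3/4)^{50R^2}\le\kappa+\kappa^3$. In both cases (7) bounds (12) by $1+3\kappa$.

Consequently, whenever all stars have label $0$,
$$
h_{a,n}\le H:=(3/2)^J(2/\kappa)^2(1+3\kappa)^k\le e^{ML}.
$$

*Step 3: the error.* Apply Lemma A.1 to the sampler stopped after step $n$, with $F=F_n$. Step 2 gives $0\le\xi_a\le Hg_a(X_{a-1})$ for $a\le n$, and $0\le\xi_{n+1}\le1$. Writing $s=\phi_{a-1}$, convexity gives
$$
\Pi_s(g_a^2)=\exp\{\psi(s+\tfrac2d)-2\psi(s+\tfrac1d)+\psi(s)\}\le e^{D/d}=e^{10}.
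$$
For $N=\lceil e^{ML}\rceil$ with $M$ large enough, it follows that
$$
\mathbb E\,|\Gamma_n(F_n)-Q_n(F_n)|\le\frac{(d+1)He^5}{\sqrt N}\le\eta_0e^{-3L}.\tag{13}
$$
Since $z_n\ge\Gamma_n(F_n)$, (11) and (13) give
$$
\mathbb P\big[\min_nz_n<\eta_0\big]\le de^{-3L}\le e^{-2L}.
$$
Moreover, by (2), (11) and (13),
$$
\mathbb E|z_p-1|\le\eta_0e^{-3L}+2\,Q(1-F_d)\le3e^{-3L},
$$
so $\mathbb P[|z_p-1|>e^{-L}]\le3e^{-2L}$. The two failure probabilities sum to at most $e^{-L}$. Thus (A2) holds with $\varepsilon=e^{-L}$ and $\eta=1/M$, once $M\ge1/\eta_0$. $\square$
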